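# Reusing Logged Bandit Feedback from Multiple Loggers at the Single-Policy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual evaluation promises that one log can be used to assess many new policies. In practice each candidate is designed after the earlier ones have been scored, which invalidates the usual guarantees. Consider $k$ such policies, $n$ records, and importance weights with second moment $V$. General methods for adaptive data reuse give error about $k^{1/4}\sqrt{V/n}$, and this is unavoidable for arbitrary statistics with second moment $V$.

We show that logged bandit feedback allows error $\tilde O(\sqrt{V/n}+\sqrt k/n)$, with no bound on the weights and no assumed reward model. More precisely, a polynomial-time estimator evaluates every policy within logarithmic factors of the minimax error for that policy alone, plus the term $\sqrt k/n$. This term is necessary, but it shrinks with additional contexts that carry no feedback, and it vanishes if the context distribution is known. Each logger must contribute polylogarithmically many records, and we prove that the result fails with one record per logger.

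## 1 Introduction

An A/B test consumes fresh traffic for every policy it examines. Counterfactual estimators instead reweight interactions that were recorded earlier. Agarwal, Basu, Schnabel and Joachims [1] identify the reuse of one log for many policies as a main benefit of this approach, and they show how to pool the logs of several historic policies.

Their analysis, like the efficiency theory that followed it, treats a target policy chosen independently of the log. An engineer, however, looks at an estimate, changes the policy, and asks again. Later policies then fit the noise in the log. A union bound over the policies actually tried is invalid, and a bound over all policies that might have been tried can be vacuous.

This paper determines the cost of such reuse, up to logarithmic factors. Suppose there are $n$ logged records with feedback in $[0,1]$, and $n_0\ge n$ contexts without feedback. The contexts can be obtained by setting aside half of the original log. Theorem 6.5 evaluates each of $k$ adaptively chosen policies $\bar\pi_t$ with error

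$$\tilde O\Big(\mathcal E(\bar\pi_t,n)+\frac{\sqrt k}{n_0}\Big).$$

Here $\mathcal E(\bar\pi_t,n)$ is the error that any method must incur when $\bar\pi_t$ is the only policy and is announced in advance. The amount of feedback required therefore grows only polylogarithmically with $k$.

The estimator also reports confidence intervals, lets the analyst change the metric between queries, and extends to sequential decisions. Lower bounds show that both terms are needed, as is some condition on the sizes of the individual logs.

## 2 Related Work

Agarwal et al. [1] brought the balance heuristic of Veach and Guibas [23] to evaluation with multiple loggers. Kallus et al. [13] found the efficiency bound, and Huh and Seo [12] the optimal weights in a class of inverse propensity score (IPS) estimators. Finite-sample minimax rates for one target appear in [18, 24], and our quantity $\mathcal E$ is a version of those rates and of the integrated coverage in [3]. These results concern fixed targets. Counterfactual risk minimization [22] allows a data-dependent target and pays for the capacity of a policy class.

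Adaptive reuse of a sample was formalized by Dwork et al. [7]. Bassily et al. [2] obtained error $\tilde O(k^{1/4}/\sqrt n)$ for bounded statistics, and Feldman and Steinke [8] replaced the range by the standard deviation. Nikolov and Tang [19] improve the dependence on $k$ for structured queries. On a finite domain, private multiplicative weights [2, 11] gives error of order $n^{-1/3}$ with logarithmic dependence on $k$. The worst-case rates cannot be improved by methods that stay close to the sample averages [17, 20].

For unrestricted methods and bounded statistics, the lower bound is $1/\sqrt n+\sqrt k/n$ [21]. Gribelyuk et al. [10] take up the question of attaining it. Our Lemma 6.3 gives this rate as a by-product, and we claim no priority for results on bounded statistics. Our contribution concerns unbounded importance weights. No method for general statistics can give Theorem 6.5, as Section 7.2 explains.

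We use several known ideas:

- Updating a model only when a noisy test detects an error comes from [11]. The use of such a model in place of propensity weights is related to [16].
- Transcript counting comes from [4, 7].
- The proof of Lemma 5.3 is the monitor argument of [2], in a multiplicative form as in [8].
- Charging only for tests that fire, with a separate account for each record, follows [6, 9, 15].
- The potential in Proposition 5.4 resembles least-squares density-ratio fitting [14].

The main additional step is to pass heavily queried context–action pairs on to fresh parts of the log, and to prove that their probability halves at each transfer.

## 3 Problem Setting

Contexts $x$ are drawn from an unknown distribution. A policy draws an action $y\sim\pi(\cdot|x)$ from a finite set $\mathcal Y$. We call $v=(x,y)$ the *input*. The user responds with feedback $o\sim K(\cdot|v)$ in a finite set $\mathcal O$, where the kernel $K$ is arbitrary and unknown. Put $d=\max(1,\ln|\mathcal O|)$.

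A *metric* is a function $\delta(v,o)\in[0,1]$, and we write $K\delta(v)=\sum_oK(o|v)\delta(v,o)$. Numerical feedback in $[0,1]$ is the case $d=1$: round it randomly to a bit $o$ with the same mean and take $\delta=o$.

**Definition 3.1 (Utility).** The utility of a target policy $\bar\pi$ under the metric $\delta$ is $U=\mathbb E_{\bar\pi}[K\delta(v)]$, where $\mathbb E_{\bar\pi}$ averages over $x$ and $y\sim\bar\pi(\cdot|x)$.

There are $m$ fixed, known logging policies. Logger $\pi_i$ supplies $n_i$ records $(v,o)$. All records are independent, and $n=\sum_in_i$. Let

$$\pi_{avg}=\frac1n\sum_in_i\pi_i,\qquad W(x,y)=\frac{\bar\pi(y|x)}{\pi_{avg}(y|x)},$$

with $W=\infty$ where the denominator is zero. We write $Pf$ for the mean of $f$ on a record drawn under $\pi_{avg}$. We also have $n_0\ge n$ further independent contexts.

**Definition 3.2 (Single-Policy Rate).** For $\tau\ge1$, let $u_\tau=\min(1,W/\tau)$ and $a(\tau)=\mathbb E_{\bar\pi}[u_\tau]$. For real $n'>0$, define

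$$\mathcal E(\bar\pi,n')=\inf_{\tau\ge1}\Big\{a(\tau)+\frac{\tau}{n'}\Big\}.$$

Let $V=\mathbb E_{\bar\pi}W\ge1$. This equals $PW^2$ when $\pi_{avg}$ supports $\bar\pi$. The event $W\le1/2$ has probability at most $1/2$ under $\bar\pi$, so $1/(4\tau)\le a(\tau)\le V/\tau$. Consequently,

$$\frac1{\sqrt{n'}}\le\mathcal E(\bar\pi,n')\le2\sqrt{\frac V{n'}},\tag{1}$$

where the upper bound requires $n'\ge1$. Also, $\mathcal E(\bar\pi,n'/c)\le c\,\mathcal E(\bar\pi,n')$ for $c\ge1$. Finally, $\tau u_\tau\le W$ gives

$$\tau Pu_\tau^2\le a(\tau).\tag{2}$$

The interaction has $k$ rounds. In round $t$ an analyst submits $(\bar\pi_t,\delta_t)$ and receives an estimate $\hat U_t$ of its utility $U_t$. The analyst may use earlier answers in any way and may even know the true distributions, but has no other access to the data. Throughout, $C$ denotes an absolute constant.

## 4 Naive Reuse of the Log

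The obvious approach is to apply the following estimator from [1] in every round.

**Definition 4.1 (Balanced IPS Estimator).** $\hat U_{bal}=\frac1n\sum W(v)\delta(v,o)$, where the sum runs over all records.

### 4.1 Failure of Naive Reuse

Consider a version of the attack in [4]. There are $G\le n$ equally likely contexts and two actions. Each of two loggers always plays its own action and supplies $n/2$ records. Clicks are fair coin flips, so every policy has utility $1/2$ and $V\le2$.

The analyst first submits the policy that always plays the first action, and then the $G$ policies that differ from it in one context. The answers reveal, for each context $x$, the difference $D_x$ between the click counts of the two actions. The last policy plays the action with more clicks in every context. Its estimate has bias $(G/n)\,\mathbb E|D_x|$.

The variable $D_x$ is a sum of independent symmetric variables in $\{-1,0,1\}$, with variance $w\ge n/(4G)\ge1/4$. Hence $\mathbb ED_x^4\le w+3w^2\le7w^2$, and Hölder's inequality gives $\mathbb E|D_x|\ge\sqrt{w/7}$. The bias is therefore at least $\sqrt{G/(28n)}$. With $n+2$ queries it exceeds $0.18$, however large the log is.

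## 5 A Reusable Test

We first construct a test for whether a mean is noticeably positive. The data are divided into a chain of folds, and each fold is reweighted to agree with the next. Each link needs only half the correction budget of the previous one, so the last fold never triggers a correction.

In this section there are $L$ folds of $N$ records each. All records are independent, and within every fold their laws average to $P$. Let $P_j$ be the empirical mean on fold $j$. Since $e^z\le1+z+z^2$ for $|z|\le1$, every fixed function with $|\phi|\le1$ satisfies

$$\mathbb E\exp(NP_j\phi)\le\exp\big(NP(\phi+\phi^2)\big).\tag{3}$$

Fix an integer $L\ge40$, positive integers $N,M,Q\le e^{L/4}$, and a number $\Lambda\ge1$. Put

$$\rho=\frac1L,\quad\eta=\frac\rho9,\quad s=\frac{1000L^2\sqrt\Lambda}{N},\quad\nu=Ls,\quad\zeta=L\nu,\quad M_j=\Big\lfloor\frac M{2^j}\Big\rfloor.$$

Note that $M_{L-1}=0$ and $\sum_{j\ge1}M_j\le M-1$. Let $\operatorname{clip}$ denote truncation to $[-\rho,\rho]$. To *probe* a number $D$ is to toss a fresh coin that *fires* with probability $1/(1+e^{-D/s})$.

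**Definition 5.1 (Chained Test).** The test stores functions $g_1,\dots,g_{L-1}$, initially zero. A *call* is a pair of functions $(f,u)$ with $|f|\le u\le1$. On a call, set $f_L=f$ and $f_j=(1+\operatorname{clip}g_j)f_{j+1}$, so that $|f_j|\le3u$.

1. For $j=L-1,\dots,1$ and $\sigma=\pm1$, make the *level-$j$* probe of
$$\sigma(P_{j+1}f_{j+1}-P_jf_j)-\rho P_ju^2-2\nu.$$
At the first probe that fires, add $\eta\sigma f_{j+1}$ to $g_j$ and answer RETRY. If level $j$ has now fired $M_j+1$ times, the test also *aborts* and accepts no more calls.
2. If none fired, make the *level-0* probe of $P_1f_1-5P_1u^2-5\zeta$. Answer YES if it fires and NO otherwise.

There are never more than $M$ answers RETRY. The *transcript* is the sequence of probe outcomes. A caller chooses each call using the transcript so far and its own independent randomness. It is *admissible* if, on every possible transcript, it makes at most $Q$ calls, receives at most $M$ answers YES, and satisfies

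$$\sum_{\text{calls answered YES or RETRY}}u(z)^2\le\Lambda\qquad\text{for every possible record }z.\tag{4}$$

In the rest of this section we fix an admissible caller and condition on its randomness. All calls and all $g_j$ are then functions of the transcript.

**Lemma 5.2 (Stability).** Let $p$ and $p'$ be the laws of the transcript on two data sets that differ in one record. For every function $F$ of the transcript with values in $[0,1]$,

$$\mathbb E_{p'}F\le e^{\rho/8}\,\mathbb E_pF+2e^{-3L}.$$

*Proof.* Suppose record $z$ is replaced by $z'$. Given the earlier outcomes, the log-odds of a probe change by some $\kappa$ with $|\kappa|\le10(u(z)+u(z'))/(Ns)$. Let $\lambda=25L^2$, so that $|\lambda\kappa|\le1/2$. At most one probe fires in each call. By (4), every transcript therefore satisfies

$$\lambda^2\sum_{\text{fired probes}}\kappa^2\le\frac{400\lambda^2\Lambda}{(Ns)^2}=\frac14.$$

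Let $b\in\{0,1\}$ be the outcome of a probe and $q$ its firing probability under $p$. By convexity of $t\mapsto\ln(1+e^t)$, its likelihood ratio $R$ satisfies $\ln R\le\kappa(b-q)$. Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$,

$$\mathbb E_p\big[R^\lambda e^{-\lambda^2\kappa^2b}\mid\text{past}\big]\le e^{-\lambda\kappa q}(1+\lambda\kappa q)\le1.$$

Multiplying over the probes gives $\mathbb E_p(p'/p)^\lambda\le e^{1/4}$. Hence the event $p'/p>e^{\rho/8}$ has $p'$-probability at most $e^{1/4-(\lambda-1)\rho/8}\le2e^{-3L}$. The claim follows. ∎

**Lemma 5.3 (Relative Accuracy).** Let $h$ be a $[0,1]$-valued function on records that is determined by the transcript. For each $j$, with probability at least $1-2e^{-L}$,

$$P_jh\le e^{\rho/4}Ph+s\qquad\text{and}\qquad Ph\le e^{\rho/4}P_jh+s.$$

*Proof.* Run $T=\lceil e^L\rceil$ independent copies of the experiment, indicated by superscripts. Put $Y_0=0$ and $Y_t=N(P_j^th^t-e^{\rho/4}Ph^t)$. Draw $I\in\{0,\dots,T\}$ with probabilities proportional to $e^{\rho Y_t/16}$.

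Given the transcripts, changing one record changes these probabilities by a factor of at most $e^{\rho/8}$. Thus the transcripts together with $I$ satisfy Lemma 5.2 with factor $e^{\rho/4}$ and additive term $4e^{-3L}$.

Let $z$ be a record of fold $j$ in copy $t$, with law $\mu$. Replacing $z$ in the data by an independent draw from $\mu$ gives

$$\mathbb E[1_{I=t}\,h^t(z)]\le e^{\rho/4}\,\mathbb E[1_{I=t}\,\mu h^t]+4e^{-3L}.$$

Summing over $z$ and $t$ shows that $\mathbb EY_I\le4NTe^{-3L}\le1$. The distribution of $I$ has entropy at most $\ln(T+1)$, so the conditional mean of $Y_I$ is at least $\max_tY_t-16L\ln(T+1)$. Therefore $\mathbb E\max_tY_t\le32L^2$.

If $\Pr(Y_1>64L^2)$ exceeded $e^{-L}$, the maximum would exceed $64L^2$ with probability above $1/2$, a contradiction. This proves the first inequality. The second follows in the same way from $Y_t=N(e^{-\rho/4}Ph^t-P_j^th^t)$, with the two data sets exchanged. ∎

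**Proposition 5.4 (Accuracy of the Chained Test).** With probability at least $1-e^{-L/2}$, the test does not abort and the following hold.

(a) Every call answered YES has $Pf\ge Pu^2+\zeta$.

(b) Every call answered NO has $Pf\le10(Pu^2+\zeta)$.

(c) The sum of $Pu^2$ over the calls answered RETRY is at most $(M-1)\zeta$.

*Proof.* We use five families of events. For the final value of $g_j$, write $c_j=\operatorname{clip}g_j$ and $h_j=g_j-c_j$. If level $j$ fired $b_j$ times, then $|h_j|\le3\eta b_j$.

*(E1)* Every probe that fires has $D\ge-\nu$, and every other probe has $D\le\nu$. There are at most $2LQ$ probes, so this fails with probability at most $2LQe^{-L}$.

*(E2)* Lemma 5.3 holds on every fold for the function $u^2$ of every call. This fails with probability at most $2LQe^{-L}$. We will use $e^{\rho/4}\le5/4$.

*(E3)* For each $j$, Lemma 5.3 holds on folds $j$ and $j+1$ for the positive and negative parts of $h_j/(3\eta b_j)$, read as zero if $b_j=0$. This fails with probability at most $8Le^{-L}$. Each such part $h$ then satisfies $|P_{j+1}h-P_jh|\le\rho P_jh+3s$, and so

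$$P_{j+1}h_j-P_jh_j-\rho P_j|h_j|\le18\eta b_js\le\tfrac12\eta b_j\nu.\tag{5}$$

*(E4)* For each $j$,

$$P_{j+1}c_j-P_j(c_j+c_j^2/2)\le30L(M_j+1)/N.\tag{6}$$

To bound the failure probability, generate the coins from independent uniform variables. Condition on these variables and on all folds other than $j$ and $j+1$. Only levels $j-1$, $j$ and $j+1$ read the two remaining folds. Together these levels fire at most

$$M_{j-1}+M_j+M_{j+1}+1\le4(M_j+1)$$

times, and the positions of these firings determine the transcript. Thus $c_j$ belongs to a fixed family of at most $(2LQ+1)^{4(M_j+1)}\le e^{4L(M_j+1)}$ functions.

For a fixed $c$ with $|c|\le\rho$, inequality (3) gives

$$\mathbb E\exp\Big(\frac N6\big[P_{j+1}c-P_j(c+c^2/2)\big]\Big)\le\exp\Big(NPc^2\Big[-\frac1{12}+\frac{1+(5/4)^2}{36}\Big]\Big)\le1.$$

By Markov's inequality and a union bound over the family and over $j$, (E4) fails with probability at most $Le^{-L}$.

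*(E5)* Consider the modified run, with the same data and uniform variables, in which level $L-1$ is never allowed to fire. Its calls are independent of fold $L$. By (3), all of them satisfy $|P_Lf-Pf|\le Pu^2+L/N$, except with probability $2Qe^{-L}$.

The total failure probability is at most $15LQe^{-L}\le e^{-L/2}$. Assume from now on that (E1)–(E5) hold.

*Counting corrections.* Let $\psi(t)=\int_0^t\operatorname{clip}(t')\,dt'$ and define

$$\Phi_j(g)=P_{j+1}g-P_j\big(g+\psi(g)\big).$$

The derivative of $\psi$ is 1-Lipschitz. By (E1), each update of $g_j$ therefore raises $\Phi_j$ by at least

$$\eta\sigma(P_{j+1}f_{j+1}-P_jf_j)-\tfrac92\eta^2P_ju^2\ \ge\ \eta\big(\tfrac12\rho P_ju^2+\nu\big).$$

Initially $\Phi_j=0$. At the end $\psi(g_j)=c_j^2/2+\rho|h_j|$, so $\Phi_j(g_j)$ is the sum of the left sides of (5) and (6). Comparing the lower and upper bounds gives

$$\rho\sum P_ju^2+b_j\nu\le\frac{540L^2(M_j+1)}N\le(M_j+1)s,\tag{7}$$

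where the sum runs over the calls in which level $j$ fired. In particular $b_j<M_j+1$, so the test does not abort.

If $M_j=0$, the sum in (7) is empty. Otherwise, (7) and (E2) give

$$\sum Pu^2\le\tfrac54\cdot2M_j\nu+M_js\le M_j\zeta.$$

Summing over $j$ proves (c).

*Accuracy.* Level $L-1$ never fires, so the actual run equals the modified run of (E5). If a call reaches level 0, then (E1) gives $|P_{j+1}f_{j+1}-P_jf_j|\le\rho P_ju^2+3\nu$ for every $j$. Adding these bounds and using (E2) and (E5),

$$|P_1f_1-Pf|\le3Pu^2+3\zeta.$$

An answer YES implies

$$P_1f_1\ge5P_1u^2+5\zeta-\nu\ge4Pu^2+4\zeta,$$

which gives (a). An answer NO implies

$$P_1f_1\le5P_1u^2+5\zeta+\nu\le7Pu^2+6\zeta,$$

which gives (b). ∎

## 6 Reusable Balanced Estimator

Large importance weights would quickly violate constraint (4). We therefore use the chained test only to check a model of the feedback. Every answer YES improves the model by an amount proportional to the budget it spends. As a result, only a set of small probability can exhaust its budget, and that set is passed to another copy of the test.

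Fix a failure probability $\beta\in(0,1)$ and set

$$L=\big\lceil40+8\ln(k\,n\,n_0\,d/\beta)\big\rceil,\qquad\tilde n=\frac n{L^7\sqrt d}.$$

This choice ensures that

$$e^{L/4}\ge100\,L\,k\,n\,n_0\,d/\beta.\tag{8}$$

Assume that $n_i\ge L^2$ for every logger. Discard records so that $L^2$ divides each $n_i$ and $L$ divides $n_0$, keeping $L$ fixed. This at most halves each sample size and at most doubles $W$, so it affects only constants.

Split every log evenly among $L^2$ folds of size $N=n/L^2$. The average law in each fold is $P$. Group the folds into $L$ independent chained tests. Test $\ell\in\{1,\dots,L\}$ has parameters

$$\Lambda=7d,\qquad M^{(\ell)}=\lfloor2^{1-\ell}d/\zeta\rfloor+1,\qquad Q=\lfloor e^{L/4}\rfloor.$$

All these tests have the same $\zeta$. Put $\xi=L\zeta=1000\sqrt7/\tilde n$.

**Definition 6.1 (Staged Feedback Model).** For each $\ell\le L$, keep a kernel $K_\ell$, initially uniform, and a *wear* function $\omega_\ell(v)$, initially zero. The *stage* of $v$ is the least $\ell$ with $\omega_\ell(v)<6d$. If there is no such $\ell$, then $v$ is *retired*. The current model $\hat K(\cdot|v)$ equals $K_\ell(\cdot|v)$ on stage $\ell$ and is uniform on retired inputs.

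A *check* takes a function $u(v)\in[0,1]$ and a metric $\delta$. Let $u_\ell$ equal $u$ on stage $\ell$ and zero elsewhere. For $\ell=1,\dots,L$ and $\sigma=\pm1$, call test $\ell$ with the pair $(f,u_\ell)$, where

$$f(v,o)=\sigma u_\ell(v)\big(\delta(v,o)-K_\ell\delta(v)\big).$$

If all answers are NO, the check *passes*. Otherwise it stops at the first other answer and makes a *change*:

- Add $u_\ell^2$ to $\omega_\ell$.
- If the answer was YES, multiply $K_\ell(o|v)$ by $e^{\sigma u_\ell(v)\delta(v,o)}$ and renormalize over $o$.

The procedure *fails*, and stops, if a test aborts or if some test $\ell$ gives its $M^{(\ell)}$-th YES.

In every run, the number of changes is at most $2\sum_\ell M^{(\ell)}\le4d/\zeta+2L\le nd$.

**Proposition 6.2 (Accuracy of the Model).** Suppose at most $Q/2$ checks are made, chosen adaptively from the transcripts and independent randomness. With probability at least $1-Le^{-L/2}$, the procedure does not fail, and every check that passes satisfies

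$$\big|P[u\,(K\delta-\hat K\delta)]\big|\le10Pu^2+11\xi.$$

*Proof.* For test $\ell$, regard the other tests, with their data and coins, as part of the caller. The wear $\omega_\ell(v)$ grows only while it is below $6d$, and by at most one per call. Thus (4) holds with $\Lambda=7d$, and the caller is admissible. We may therefore assume the conclusions of Proposition 5.4 for all $L$ tests.

Let $B_\ell$ be the set of inputs that reach stage $\ell$ during the run, and let $B_{L+1}$ be the final retired set. We prove by induction that

$$P(B_\ell)\le2^{1-\ell}.\tag{9}$$

This is clear for $\ell=1$. Suppose it holds for $\ell$, and consider

$$\Psi_\ell=P\big[\mathrm{KL}\big(K(\cdot|v)\,\|\,K_\ell(\cdot|v)\big)\big].$$

The integrand starts at no more than $d$, stays nonnegative, and changes only on $B_\ell$. So the total decrease of $\Psi_\ell$ is at most $2^{1-\ell}d$.

By Hoeffding's lemma and Proposition 5.4(a), each YES from test $\ell$ decreases $\Psi_\ell$ by

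$$P\Big[\sigma u_\ell K\delta-\ln\sum_oK_\ell(o|v)e^{\sigma u_\ell\delta}\Big]\ \ge\ Pf-\tfrac18Pu_\ell^2\ \ge\ \tfrac78Pu_\ell^2+\zeta.$$

There are consequently fewer than $M^{(\ell)}$ such answers, and they add at most $\frac87\,2^{1-\ell}d$ to $P\omega_\ell$. By Proposition 5.4(c), the answers RETRY add at most $(M^{(\ell)}-1)\zeta\le2^{1-\ell}d$.

At the end of the run, therefore, $P\omega_\ell\le3d\,2^{1-\ell}$. Since $\omega_\ell\ge6d$ on $B_{\ell+1}$, Markov's inequality gives (9) for $\ell+1$. The induction also shows that the procedure does not fail.

Now suppose a check passes. Proposition 5.4(b), applied with both signs, bounds the contribution of stage $\ell$ by $10(Pu_\ell^2+\zeta)$. The stages are disjoint, so $\sum_\ell Pu_\ell^2\le Pu^2$. By (9), retired inputs contribute at most $2^{-L}\le\xi$. Adding these contributions proves the claim. ∎

It remains to average the model's predictions over contexts. This involves only bounded functions.

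**Lemma 6.3 (Context Averages).** Using the $n_0$ contexts, the means of $k(L+1)$ adaptively chosen functions $q(x)\in[0,1]$ can all be estimated, with probability at least $1-e^{-L/2}$, to within a known number

$$\alpha\le C\big(\sqrt{L^5/n_0}+L^6\sqrt k/n_0\big).$$

*Proof.* Run a chained test on the contexts with $\Lambda=1$, $M=kL(L+1)$ and $Q=2M$. These values are allowed by (8). Its tolerance is $\zeta_0=1000L^5/n_0$. Let $u_0=\min(\sqrt{\zeta_0},1/\sqrt{2M})$.

For each $q$, bisect $[0,1]$ for $L$ steps. At midpoint $c$, repeat the call $(u_0(q-c),u_0)$ until the answer is not RETRY. Keep the upper half on YES and the lower half on NO. There are at most $2M$ calls in total, so the caller is admissible.

By Proposition 5.4, YES implies $Pq\ge c$, and NO implies $Pq\le c+10(u_0+\zeta_0/u_0)$. The final left endpoint thus has error at most

$$\alpha=10(u_0+\zeta_0/u_0)+2^{-L}\le20\sqrt{\zeta_0}+10\zeta_0\sqrt{2M}+2^{-L}.\qquad∎$$

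**Definition 6.4 (Reusable Balanced Estimator).** Let $\mathcal T=\{1,2,4,\dots,2^{L-1}\}$. The model and the tests persist across rounds. On the query $(\bar\pi,\delta)$:

1. Check $(u_\tau,\delta)$ for each $\tau\in\mathcal T$. After any change, restart this step.
2. Use Lemma 6.3 to obtain an estimate $\hat U$ of $\mathbb E_{\bar\pi}[\hat K\delta]$, and an estimate $\hat a(\tau)$ of $a(\tau)$ for each $\tau\in\mathcal T$. After summing over actions, each is the mean of a known $[0,1]$-valued function of $x$.
3. Report $\hat U$ and the radius
$$r=\alpha+11\min_{\tau\in\mathcal T}\{\hat a(\tau)+\alpha+\tau\xi\}.$$

After a failure or an abort, the remaining answers are arbitrary.

The stored functions are needed only on the sampled contexts. Given the ability to evaluate the policies and metrics, the running time is polynomial in $n$, $n_0$, $k$, $|\mathcal Y|$, $|\mathcal O|$ and $L$.

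**Theorem 6.5.** Assume $n_i\ge L^2$ for all $i$ and $n_0\ge n$. For every context distribution, feedback kernel and analyst, with probability at least $1-\beta$, all $t\le k$ satisfy

$$|\hat U_t-U_t|\ \le\ r_t\ \le\ C\Big(\mathcal E(\bar\pi_t,\tilde n)+\frac{L^6\sqrt k}{n_0}\Big).$$

In particular, if $V_t$ is the value of $V$ for $\bar\pi_t$, then

$$|\hat U_t-U_t|\le C\Big(\sqrt{\frac{V_tL^7\sqrt d}{n}}+\frac{L^6\sqrt k}{n_0}\Big).$$

If the context distribution is known, the term containing $\sqrt k$ can be omitted.

*Proof.* Step 1 is started at most $k+nd$ times, so there are at most $L(k+nd)\le Q/2$ checks. By (8), Proposition 6.2 and Lemma 6.3 hold together with probability at least $1-(L+1)e^{-L/2}\ge1-\beta$.

Fix a round. When Step 1 ends, all its checks have passed with the same model. Let $\Delta=K\delta-\hat K\delta$, so that $|\Delta|\le1$. For each $\tau\in\mathcal T$, a change of measure gives

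$$\mathbb E_{\bar\pi}\Delta=\tau P[u_\tau\Delta]+\mathbb E_{\bar\pi}\big[(1-\tau/W)_+\Delta\big].$$

This identity includes the inputs with $W=\infty$. By Proposition 6.2 and (2), the first term has absolute value at most $10a(\tau)+11\tau\xi$. The second has absolute value at most $\Pr_{\bar\pi}(W>\tau)\le a(\tau)$. Hence

$$|\mathbb E_{\bar\pi}\Delta|\le11\min_{\tau\in\mathcal T}\{a(\tau)+\tau\xi\}\le22\,\mathcal E(\bar\pi,1/\xi).\tag{10}$$

For the last inequality, round any $\tau\le2^{L-1}$ up to the grid. A larger $\tau$ has $\tau\xi\ge1$, so the last grid point gives a value of at most $2\tau\xi$.

Since $U=\mathbb E_{\bar\pi}[\hat K\delta]+\mathbb E_{\bar\pi}\Delta$, Lemma 6.3 now yields

$$|\hat U-U|\le r\le23\alpha+22\,\mathcal E(\bar\pi,1/\xi).$$

We have $\mathcal E(\bar\pi,1/\xi)\le C\mathcal E(\bar\pi,\tilde n)$. Moreover, (1) gives $\sqrt{L^5/n_0}\le\tilde n^{-1/2}\le\mathcal E(\bar\pi,\tilde n)$. This proves the first claim. The second follows from (1), and is trivial if $\tilde n<1$. With a known context distribution, Step 2 can be computed exactly and $\alpha=0$. ∎

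In the example of Section 4.1, the new estimator answers all $n+2$ queries with error $\tilde O(n^{-1/2})$. More generally, when $n_0=n$ and $d=1$, the rate $\tilde O(\sqrt{V/n})$ persists for $k=Vn$ adaptive queries.

The radii also give a learning guarantee. For a fixed metric, let $\hat t$ maximize $\hat U_t-r_t$. On the event of the theorem,

$$U_{\hat t}\ge\max_t\,(U_t-2r_t).$$

The candidates may come from any search procedure, including one that reads the model $\hat K$, and no policy class enters the bound.

### 6.1 Extension to Sequential Decisions

Let an episode be $o_1,y_1,\dots,y_{H-1},o_H$. Each $o_h\in\mathcal O$ is drawn from $K(\cdot|v_h)$, where $v_h$ is the entire preceding history. A query consists of a history-dependent policy and a return function on episodes with values in $[0,1]$.

Write $\pi(v)$ for the product of the action probabilities along $v$. Put $W(v)=\bar\pi(v)/\sum_i(n_i/n)\pi_i(v)$ and $\bar V=\frac1H\sum_h\mathbb E_{\bar\pi}W(v_h)$. Define $L$ with $n_0=n$.

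**Corollary 6.6.** Suppose each logger supplies at least $L^2$ episodes. With probability at least $1-\beta$, the expected returns of $k$ adaptive queries can all be estimated with errors at most $CH\sqrt{\bar V_t/\tilde n}$.

*Proof.* From each episode keep the record $(v_h,o_h)$ for an independent uniform $h$. The likelihood ratio of its input, between the target and the pooled loggers, is $W$.

Let $\delta(v,o)$ be the expected return when the episode continues from $(v,o)$ under $\bar\pi$ and the current model $\hat K$. Run Step 1, recomputing $\delta$ at every restart. Report the model's expected return $\hat U=\hat K\delta(v_1)$.

Under $\bar\pi$, the conditional mean of $\hat K\delta(v_{h+1})$ given $(v_h,o_h)$ is $\delta(v_h,o_h)$. Also, $\delta(v_H,o_H)$ is the return. Telescoping gives

$$U-\hat U=\sum_{h=1}^H\mathbb E_{\bar\pi}\big[K\delta(v_h)-\hat K\delta(v_h)\big].$$

Proposition 6.2 uses no structure of the inputs, so (10) and (1) bound this sum as claimed. ∎

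## 7 Optimality Analysis

The propositions in this section use binary feedback and the metric $\delta=o$.

### 7.1 Can any policy be evaluated more accurately than $\mathcal E$?

The following standard two-point argument (compare [18, 24]) applies to every policy separately.

**Proposition 7.1.** Fix the context distribution, the loggers and $\bar\pi$, and let $n\ge4$. Every estimator has error at least $\mathcal E(\bar\pi,n)/16$ with probability at least $0.3$ under some feedback kernel.

*Proof.* The function $a$ is continuous, with $a(1)\ge1/n$ and $a(n)\le1$. Choose $\tau\ge1$ with $a(\tau)=\tau/n$. Compare the click probabilities $1/2+u_\tau/4$ and $1/2$. The two utilities differ by $a(\tau)/4\ge\mathcal E(\bar\pi,n)/8$.

By (2), the KL divergence between the two logs is at most $nPu_\tau^2/4\le1/4$. Pinsker's inequality bounds their total variation distance by $0.36$. Every test between them therefore errs with probability at least $0.32$ under one of the two. ∎

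For $d=1$, the first term of Theorem 6.5 is thus within a factor $CL^7$ of the minimax error for each policy. For larger feedback sets, the factor $\sqrt d$ in $\tilde n$ agrees with the lower bound of Lyu and Talwar [17, Theorem 2], which is the case of one context and one action.

### 7.2 Is the term $\sqrt k/n_0$ necessary?

We use the following theorem of Steinke and Ullman [21, Theorem 1.2 and Section 3.6]. There is a constant $C_0$ such that, for each $N$, on a sufficiently large finite domain, no mechanism with $N$ samples answers $C_0N^2$ adaptive $[0,1]$-valued mean queries, all to within $1/3$, with probability $2/3$ for every distribution and analyst.

**Proposition 7.2.** Let $k\ge C_0$. For every evaluator there are an instance and an analyst, with all weights at most 2, such that with probability more than $0.1$ some error exceeds $C^{-1}\min\{1,\sqrt k/(n+n_0)\}$.

*Proof.* Put $N=\lfloor\sqrt{k/C_0}\rfloor$ and $p=\min\{1,N/(10(n+n_0))\}$. Given a distribution $P'$, draw a context from $P'$ with probability $p$, and use a dummy context otherwise. By Markov's inequality, $N$ samples from $P'$ suffice to simulate all contexts with probability at least $0.9$.

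Use uniform logging on the actions $\{0,1\}$ and feedback $o=y$. Encode a mean query $q$ as $\bar\pi(1|x)=q(x)$, with action 0 on the dummy context. Its utility is $p\,P'q$. An evaluator whose errors are all at most $p/3$ with probability $0.9$ would then contradict the cited theorem. ∎

The same construction shows why the bandit structure is needed. Take $n_0=n$ and $k\le n^2$. The statistic that equals $\sqrt{V/p}\,q$ off the dummy context, and zero on it, has second moment at most $V$. Some such statistic must be answered with error of order $\sqrt{Vp}\asymp k^{1/4}\sqrt{V/n}$. A method that accepts arbitrary statistics with second moment $V$ therefore cannot attain the rate of Theorem 6.5.

### 7.3 Can each logger contribute only one record?

For a fixed target, collecting fixed numbers of records from the loggers gives the balanced estimator no more variance than sampling from $\pi_{avg}$ does [13]. Under reuse, this way of collecting data can be polynomially worse. The proof adapts the arguments of [5, 20].

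**Proposition 7.3.** Let $n$ be a power of 8. Suppose there is one context, there are $n$ actions, and logger $i$ plays action $i$ exactly once. For every evaluator, some kernel and some analyst with $k=n^{2/3}+1$ policies, all with $W\le2$, force

$$\mathbb E\max_t|\hat U_t-U_t|\ge n^{-1/3}/144.$$

*Proof.* Suppose the expected maximum error is always at most $\varepsilon$. Let $\mu\in[0,1]^n$ be the click probabilities and $o\in\{0,1\}^n$ the log. The same log arises with certainty when the click probabilities equal $o$. Applying the guarantee to both instances shows that, for every analyst,

$$\mathbb E\max_t|\bar\pi_t\cdot(o-\mu)|\le2\varepsilon.\tag{11}$$

Divide the actions into $G=n^{2/3}$ equal groups, and let $g(y)$ be the group of action $y$. Draw $\theta_1,\dots,\theta_G$ independently and uniformly from $[0,1]$, and set $\mu_y=\theta_{g(y)}$. The analyst knows $\theta$.

Let $A$ be a $G\times G$ Hadamard matrix whose first row consists of ones. The analyst submits the uniform policy $\bar\pi_1$, followed by $\bar\pi_t(y)=(1+A_{t,g(y)})/n$ for $t=2,\dots,G$. If the largest error is $R$, the answers determine each coordinate of $A\theta/G$ to within $2R$. Inverting and truncating to $[0,1]$ gives estimates $\hat\theta_g$. By Parseval's identity, the errors $c_g=\hat\theta_g-\theta_g$ satisfy

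$$\frac1G\sum_g\mathbb Ec_g^2\le\mathbb E\min(1,4GR^2)\le2\sqrt G\,\varepsilon.$$

The estimates depend on $\theta$ only through $o$. Let $F(t)=\mathbb E[\hat\theta_g\mid\theta_g=t]$. Differentiating the Bernoulli likelihood and integrating by parts,

$$\mathbb E\Big[c_g\sum_{y:g(y)=g}(o_y-\mu_y)\Big]=\int_0^1t(1-t)F'(t)\,dt=\int_0^1(2t-1)F(t)\,dt\ge\frac1{12}-\mathbb Ec_g^2.$$

The last step uses $(2t-1)(F-t)\ge-(2t-1)^2/4-(F-t)^2$ and Jensen's inequality. Hence $Z=\frac1n\sum_yc_{g(y)}(o_y-\mu_y)$ satisfies

$$\mathbb EZ\ge\frac Gn\Big(\frac1{12}-2\sqrt G\,\varepsilon\Big)=\frac{n^{-1/3}}{12}-2\varepsilon.$$

Let $\bar c$ be the average of the $c_g$. The last policy is $\bar\pi_k(y)=(1+(c_{g(y)}-\bar c)/2)/n$. Then

$$Z=2\,\bar\pi_k\cdot(o-\mu)-(2-\bar c)\,\bar\pi_1\cdot(o-\mu),$$

so (11) gives $\mathbb EZ\le10\varepsilon$. Combining the two bounds proves the claim. ∎

Had the $n$ records been drawn from the single logger $\pi_{avg}$, Theorem 6.5 would give error $\tilde O(n^{-1/2})$.

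## 8 Conclusion

Logged bandit feedback from multiple loggers can be reused for adaptively chosen policies at essentially the accuracy available for each policy alone. The only polynomial cost of adaptivity is the term $\sqrt k/n_0$, which is unavoidable and can be paid with contexts that carry no feedback.

Several questions remain. The constants and logarithmic factors are large, and we have not evaluated the estimator empirically. Our benchmark is the minimax error over feedback kernels, so the bound does not improve when the feedback has small variance. Finally, one record per logger is too few and $L^2$ are enough, but the rates between these extremes are unknown.
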